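\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lap}{\lessapprox}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title[Transport of fractional Brownian persistence diagrams]{Relative Optimal Transport for the Persistence Diagrams of Fractional Brownian Fields}
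\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The persistence diagram of a fractional Brownian field of index $H$ on $[0,1]^d$, in any degree below $d$, has finite $p$-th moment about the diagonal only for $p>d/H$. We prove that it is nevertheless at finite relative $p$-Wasserstein distance from explicit measures built from the local time of the field whenever
$p>\max\{\frac{2d}{d+H},\frac{d}{2H},\frac{d}{2-H}\}$.
For this family of measures the exponent is optimal if $d=1$ or $H\le 2/3$. For Brownian motion it is $4/3$. We also find the asymptotic distribution of the short bars in every dimension and degree, with a power saving in the error, and we identify the residue at $p=d/H$ of the transport cost between two diagrams with a Hellinger distance between local times. The main tool is a locality theorem for the persistence pairing, which holds in all degrees and requires no percolation estimates.
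\end{abstract}

\subjclass{Primary: 55N31, 49Q22; Secondary: 60G22, 60G60, 60J55}

\maketitle

\tableofcontents

\section{Introduction}

In optimal transport relative to a closed subset $A$ of a metric space, mass may be created and destroyed on $A$ at no cost, so that infinite measures can be compared. Building on work of Figalli and Gigli~\cite{FG} and Divol and Lacombe~\cite{DL}, Bubenik and Elchesen~\cite{BE} developed this theory for general metric pairs. Their Wasserstein spaces consist of \emph{$p$-finite} measures, those for which the $p$-th power of the distance to $A$ is integrable. The leading example is the half-plane $\R^2_\le$ with its diagonal $\Delta$, which carries persistence diagrams. Among the motivations given in~\cite{BE} are the diagrams of continuous stochastic processes, such as Brownian motion with drift, whose points accumulate on $\Delta$.

These points accumulate too quickly for the moment condition. A Brownian diagram is not even $2$-finite, and we will see that the diagram of a Brownian field in $d$ variables is not $2d$-finite. For the usual values of $p$, such a diagram is infinitely far from every $p$-finite measure. The transport problem still makes sense, however, and one can ask which measures are at finite distance from the diagram. We show that, in a range of exponents below the moment threshold, the divergent part of the diagram is a function of the distribution of the values of the field, and the rest can be removed at finite cost.

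\subsection*{Summary of results}

Fix $d\ge1$, $0<H<1$, a degree $0\le k<d$, and a field of coefficients. Let $B$ be the fractional Brownian field on $\R^d$, that is, the continuous centered Gaussian field with $B(0)=0$ and $\E(B(x)-B(y))^2=\abs{x-y}^{2H}$. Let
\[
 f=B+\varphi \quad\text{on } Q=[0,1]^d,
\]
where $\varphi\in C^\infty(\R^d)$ is deterministic. Let $D(f)$ be the persistence diagram of the reduced homology in degree $k$ of the sublevel sets of $f$. Let $\omega_f$ be the \emph{occupation measure}, the image under $f$ of Lebesgue measure on $Q$. Its density $L_f$ is the \emph{local time}. Put
\[
 \alpha=\frac dH,\qquad
 \gamma=\min\Bigl\{\frac{\alpha-1}2,\ 1,\ \frac2H-2\Bigr\},\qquad
 p_*=\frac{\alpha}{1+\gamma}=\max\Bigl\{\frac{2d}{d+H},\ \frac d{2H},\ \frac d{2-H}\Bigr\}.
\]
Note that $1<p_*<\alpha$. We first determine where the short bars lie.

\begin{theorem}[Corollary~\ref{cor:weyl}]\label{thm:intro-weyl}
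There is a constant $\kappa\in(0,\infty)$, depending only on $d$, $H$, $k$ and the coefficients, such that almost surely, as $\ell\downarrow0$ and uniformly over intervals $I$, the number of bars of $f$ that are born in $I$ and longer than $\ell$ is
\[
 \kappa\,\omega_f(I)\,\ell^{-\alpha}+O\bigl(\ell^{\gamma-\alpha}\log^C(1/\ell)\bigr).
\]
\end{theorem}

In particular, $D(f)$ is $p$-finite if and only if $p>\alpha$. Let $m(d\ell)=\alpha\ell^{-1-\alpha}\,d\ell$. For $\theta\in[0,1]$, define the \emph{compensator} $\Lambda_\theta(f)$ to be the image of $\kappa\,\omega_f\otimes m|_{(0,1]}$ under
\[
 (a,\ell)\mapsto\bigl(a-\theta\ell,\ a+(1-\theta)\ell\bigr)\in\R^2_\le.
\]
The values $\theta=0,\frac12,1$ attach a bar to the level $a$ by its birth, its midpoint and its death. Our main result is the following.

\begin{theorem}[Theorem~\ref{thm:main}]\label{thm:intro-main}
Almost surely, $W_p(D(f),\Lambda_\theta(f))<\infty$ for all $p>p_*$ and all $\theta\in[0,1]$.
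\end{theorem}

Two of the three terms in $p_*$ come with matching obstructions.

\begin{theorem}[Theorem~\ref{thm:lower}]
Almost surely the following hold. If $1\le p\le\frac{2d}{d+H}$, then $W_p(D(f),\Lambda_\theta(f))=\infty$ for every $\theta$. If $1\le p\le\frac d{2H}$, then $W_p(D(f),\Lambda_\theta(f))=\infty$ for every $\theta$ with at most one exception.
\end{theorem}

Thus the range of $p$ in Theorem~\ref{thm:intro-main} cannot be enlarged when $d=1$ or $H\le2/3$. For fractional Brownian motion with $H\ge1/3$ and any $\theta$, the distance is finite if and only if $p>2/(1+H)$. For Brownian motion this reads $p>4/3$. For the Brownian field in $d\ge2$ variables, $p_*=d$, which is half of the moment threshold. We do not decide whether $p_*$ is optimal when $d\ge2$ and $H>2/3$, nor whether an exceptional value of $\theta$ occurs.

Next we compare two diagrams. Let $f'=B'+\varphi'$ be a second field of the same kind, with any joint law for $(B,B')$.

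\begin{theorem}[Theorem~\ref{thm:residue}]\label{thm:intro-residue}
Almost surely,
\[
 \lim_{p\downarrow\alpha}\,(p-\alpha)\,W_p(D(f),D(f'))^p
 =\frac{\alpha\kappa}{2^\alpha}\int_\R\abs[\big]{L_f^{1/\alpha}-L_{f'}^{1/\alpha}}^\alpha .
\]
Moreover, for $p_*<p\le\alpha$, we have $W_p(D(f),D(f'))<\infty$ if and only if $\omega_f=\omega_{f'}$.
\end{theorem}

For Brownian motion $\kappa=1/2$~\cite{NP}, and the limit is $\frac14\int(\sqrt{L_f}-\sqrt{L_{f'}})^2$.

The obstacle in dimension $d\ge2$ is that a birth is paired with a death by a global rule. A bar of length $\ell$ involves only a band of values of width $\ell$, but the preimage of this band has components of macroscopic size. We prove that the pairing is local all the same. Let $f^\eta$ be the piecewise linear interpolation of $f$ on a grid of mesh $\eta$.

\begin{theorem}[Theorem~\ref{thm:locality}]\label{thm:intro-locality}
Let $z$ be a vertex, let $\ell\ge\eta^H$, and let $R\le1$ be a positive multiple of $\eta$. Outside an event of probability at most $C\exp(-c(R^H/\ell)^{1/(d+1)})$, the number of bars born at $f(z)$ with length at most $\ell$ is the same for $f^\eta$ and for its restriction to $Q\cap(z+[-R,R]^d)$.
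\end{theorem}

The proof varies the field on many concentric shells around $z$. Lowering the field on one shell allows any filling chain to be cut off there. This forces the parameters at which locality fails to form a set of very small volume.

\subsection*{Consequences for topological data analysis}

The points near the diagonal of a persistence diagram are often discarded as noise. For a smooth signal observed in fractional Brownian noise, the compensator is a model for these points in every degree, with one unknown constant, and Theorem~\ref{thm:intro-main} bounds the error of the model in the Wasserstein distance. By Theorem~\ref{thm:intro-weyl}, the short bars in any single degree determine $d/H$ and the whole distribution of the values of $f$. By Theorem~\ref{thm:intro-residue}, when $p$ is close to $d/H$ the leading term of the Wasserstein distance compares these distributions and carries no other information about the two fields.

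\subsection*{Related work}

For $d=1$, the bars containing an interval correspond to crossings of that interval, and their relation to local time goes back to L\'evy's downcrossing theorem. The Brownian barcode is described in~\cite{NP,CD,Bar,Per23}. Picard~\cite{Pic} found the asymptotic number of short bars of fractional Brownian motion, and Das, {\L}ochowski, Matsuda and Perkowski~\cite{DLMP} proved that its normalized crossing numbers converge to local time. Perez~\cite{Per21} treated stable L\'evy processes. So the leading term in Theorem~\ref{thm:intro-weyl} is essentially known for $d=1$. These arguments use the order of the time axis. The change in $p_*$ at $H=1/3$ parallels a known transition for additive functionals of fractional Brownian motion~\cite{JNNP}.

For $d\ge2$, the earlier results that we know are upper bounds on the number of bars in terms of the regularity of the function~\cite{CEHM,Per20,BPPPSS}. They give finite moments and Wasserstein stability for $p>d/H$. To our knowledge, Theorem~\ref{thm:intro-weyl} is new for $d\ge2$, and the transport results are new in every dimension.

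Limit theorems for the diagrams of point processes~\cite{HST,KP} rest on a form of locality called stabilization, which is in general only qualitative. The conditioning in our proof of Theorem~\ref{thm:intro-locality} is modeled on Wegner's estimate for random operators~\cite{Weg}. Our couplings follow the dyadic scheme of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}, written in terms of a flux as in~\cite{AST}. The first lower bound is the standard volume argument from quantization. The description of Hellinger distances by transport along the rays of a cone appears in~\cite{LMS}.

\section{Background}

This section sets up notation and records the standard facts on which the proofs rely. Constants $C,c>0$ may change from line to line. They may depend on $d$, $H$, $k$, the coefficients and $\varphi$.

\subsection{Persistence diagrams}

Let $g$ be a continuous function on a box in $\R^d$. The persistence module $t\mapsto\tilde H_k(\{g\le t\})$ has a diagram $D(g)$, which we regard as a counting measure on $\R^2_\le\setminus\Delta$. Its points $(b,b+\ell)$ are called \emph{bars}, with \emph{birth} $b$ and \emph{length} $\ell$. Rectangles in the half-plane will always be taken in the coordinates $(b,\ell)$.

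We use two facts from~\cite{CdSGO}. First, the rank of the map from level $s$ to level $t>s$ is at most the number of bars with $b\le s$ and $t\le b+\ell$. Second, there is the stability theorem: if $\norm{g-g'}_\infty\le\delta$, then $D(g)$ and $D(g')$ have a partial matching that moves endpoints by at most $\delta$ and leaves only bars of length at most $2\delta$ unmatched.

\begin{lemma}\label{lem:count}
If the box has a triangulation with $N$ simplices, on each of which $g$ oscillates by less than $\ell/2$, then $g$ has at most $N$ bars of length at least $\ell$. In particular, on $Q$ the number of these bars is at most $C([g]/\ell)^{2\alpha}$, where $[g]$ is the H\"older seminorm of exponent $H/2$.
\end{lemma}

\begin{proof}
The piecewise linear interpolation has at most $N$ bars, and stability gives the first claim. If $[g]/\ell$ is smaller than a suitable constant, there is no such bar. Otherwise use a mesh of order $(\ell/[g])^{2/H}$.
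\end{proof}

\subsection{Relative Wasserstein distances}

Let $\mu,\nu$ be Radon measures on $\R^2_\le\setminus\Delta$. A \emph{coupling} is a Borel measure $\pi$ on $\R^2_\le\times\R^2_\le$ whose marginals agree with $\mu$ and $\nu$ off $\Delta$. For $p\ge1$, let
\[
 W_p(\mu,\nu)^p=\inf_\pi\int\norm{x-x'}_\infty^p\,d\pi(x,x')\in[0,\infty].
\]
This equals the quantity $\hat W_p$ of~\cite{BE}, because a move from $x$ to $x'$ may be replaced by two moves to and from $\Delta$.

The triangle inequality needs no moment condition. Indeed, glue two couplings along their common $\sigma$-finite marginal off $\Delta$, let the mass whose middle point is in $\Delta$ stay at that point during the other step, and apply Minkowski's inequality, as in~\cite{FG}. We may also assume that mass is exchanged with $\Delta$ only at nearest points. So if $\mu$ and $\nu$ have bounded supports, there is $M<\infty$ with
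\begin{equation}\label{eq:monotone}
 W_p(\mu,\nu)^p\le M^{p-q}\,W_q(\mu,\nu)^q\qquad(1\le q\le p).
\end{equation}

\subsection{Fractional Brownian fields}

Since $H<d$,
\[
 \E\int_\R\abs{\hat\omega_f(\xi)}^2d\xi\le\int_Q\int_Q\int_\R e^{-\xi^2\abs{x-y}^{2H}/2}\,d\xi\,dx\,dy<\infty.
\]
Hence $\omega_f$ almost surely has a density $L_f\in L^1\cap L^2$.

We use the usual decomposition of $B$ into scales. Let $\mathcal W$ be a white noise on $\R^d\times(0,\infty)$. Let $\zeta\ge0$ be a nonzero smooth radial function supported in the ball of radius $1/2$. For $j\ge0$, put
\begin{align*}
 h_j(x)&=\int_{t<2^{-j}}\zeta\Bigl(\frac{x-y}t\Bigr)\,t^{H-\frac{d+1}2}\,\mathcal W(dy,dt),\\
 w_j(x)&=\varphi(x)+\int_{t\ge2^{-j}}\Bigl(\zeta\Bigl(\frac{x-y}t\Bigr)-1_{t\ge1}\,\zeta\Bigl(\frac yt\Bigr)\Bigr)t^{H-\frac{d+1}2}\,\mathcal W(dy,dt).
\end{align*}
The sum $w_j+h_j$ does not depend on $j$. By scaling and isotropy, for a suitable normalization of $\zeta$ it equals $B+\varphi$ plus a random constant. Our theorems about a single field are unaffected by adding a constant, so in proving them we take $f=w_j+h_j$.

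Let $\cF_j$ be generated by the noise on $\{t\ge2^{-j}\}$, and let $u_j=2^{-jH}$. The field $w_j$ is smooth and $\cF_j$-measurable. The field $h_j$ is stationary and independent of $\cF_j$, and its variance is a constant multiple of $u_j^2$. Let $g_j$ be the density of $h_j(0)$. Both $h_j$ and $w_{j+1}-w_j$ have independent restrictions to sets at mutual distance at least $2^{-j}$.

The spectral density of $h_j$ is
\[
 S_j(\xi)=C\int_0^{2^{-j}}\abs{\hat\zeta(t\xi)}^2\,t^{d+2H-1}\,dt\asymp(2^j+\abs\xi)^{-d-2H},
\]
and its Cameron--Martin norm is given by $\norm v_j^2=C\int\abs{\hat v}^2/S_j$. See~\cite{Bog} for Cameron--Martin theory and the Gaussian tail bounds used below. Let $\cH$ be the $L^2$ Sobolev space of order $d/2+H$. A change of variables gives
\begin{equation}\label{eq:CM}
 \norm{v(\cdot/R)}_j\le CR^{-H}\norm v_{\cH}\qquad(R\le2^{-j}).
\end{equation}
If $v$ is supported in $[-2,2]^d$, then $\norm v_\cH\le C\norm v_{C^{d+1}}$. Fix an even smooth function $\chi$ that is supported in $[-2,2]^d$ and equals $1$ on $[-1,1]^d$.

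\begin{lemma}\label{lem:covariance}
Let $r_j(x)=\E[h_j(x)h_j(0)]/\E[h_j(0)^2]$. If $R\le2^{-j}$, then
$\norm{\chi(\cdot/R)(r_j-1)}_j\le CR^Hu_j^{-2}$.
\end{lemma}

\begin{proof}
We have $u_j^2(1-r_j(Rx))=R^{2H}\int(1-\cos(x\cdot\xi))\,S(\xi)\,d\xi$ with $0\le S(\xi)\le C\abs\xi^{-d-2H}$. For $\abs\xi\le1$, the function $1-\cos(x\cdot\xi)$ has norm $O(\abs\xi^2)$ in $C^{d+1}([-2,2]^d)$. So this part of the integral is bounded in that space. The part with $\abs\xi>1$ is a bounded constant minus a function of bounded norm in $\cH$. Multiplication by $\chi$ is bounded on $\cH$, and \eqref{eq:CM} completes the proof.
\end{proof}

\subsection{Asymptotic notation and concentration}

Let $\eps>0$ be small and let $\lambda=\log(1/\eps)$. We write $X\lap Y$ for $X\le\lambda^CY$. A quantity is \emph{polynomially bounded} if its absolute value is always at most $\eps^{-C}$, and \emph{negligible} if it is $O(\eps^A)$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All of these bounds will be uniform in the remaining parameters, so we may intersect polynomially many such events.

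By Markov's inequality, if $X,Y$ are polynomially bounded and $X\le Y$ w.o.p., then for any $\sigma$-field $\cG$ we have, w.o.p., $\E[X\mid\cG]\le\E[Y\mid\cG]$ up to a negligible error. We use this without further comment.

\begin{lemma}\label{lem:bernstein}
Consider polynomially many polynomially bounded random variables $Y_P$, which can be divided into $C$ classes, each conditionally independent given $\cG$. Let $M\ge\eps^C$ be deterministic, and suppose that w.o.p.\ $\abs{Y_P}\le M$ for all $P$. Then w.o.p.
\[
 \abs[\Big]{\sum_PY_P-\E\Bigl[\sum_PY_P\Bigm|\cG\Bigr]}
 \lap\Bigl(M\,\E\Bigl[\sum_P\abs{Y_P}\Bigm|\cG\Bigr]\Bigr)^{1/2}+M.
\]
\end{lemma}

\begin{proof}
Replace $Y_P$ by $Y_P1_{\abs{Y_P}\le M}$. W.o.p.\ this leaves the sum unchanged and changes its conditional mean negligibly. The conditional variances now add up to at most $M\,\E[\sum\abs{Y_P}\mid\cG]$. Apply Bernstein's inequality to each class, with failure probability $e^{-\lambda^2}$.
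\end{proof}

The derivatives of $w_j$ of order $i\ge1$ have means and standard deviations at most $C_i\,u_j2^{ij}$. Scaling, the Borell inequality and a union bound therefore show that w.o.p.
\begin{equation}\label{eq:smooth}
 \abs{\nabla^iw_j}\le\lambda\,u_j2^{ij}\quad\text{on }[-3,3]^d,\qquad 1\le i\le d+1,\quad 0\le j\le C\lambda.
\end{equation}
In the same way, for each $t\in[\eps^C,1]$, w.o.p.
\begin{equation}\label{eq:modulus}
 \abs{f(x)-f(x')}\le\lambda t^H\quad\text{for } x,x'\in[0,2]^d\text{ with }\norm{x-x'}_\infty\le t.
\end{equation}

\section{Locality of short bars}

Here we prove that short bars can be computed locally, and we deduce that they have a well-defined intensity.

\subsection{Bars born at a vertex}

Give $\R^d$ the Freudenthal triangulation with vertex set $\eta\Z^d$. It is invariant under grid translations and under $x\mapsto-x$. In this section a \emph{box} has its corners in the grid, and so is a subcomplex. Let $g$ be a function on the vertices and let $g^\eta$ be its piecewise linear interpolation. For a box $V$, let $V^t$ be the subcomplex spanned by the vertices with $g\le t$. The filtration $(V^t)$ computes the diagram of $g^\eta|_V$.

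\begin{definition}
Let $z$ be a vertex of $V$, let $b=g(z)$, and let $\ell\ge0$. Let $\Pi_z$ be the projection of $k$-chains onto the span of the simplices containing $z$. Define
\[
 E_g(z,\ell;V)=\bigl\{\Pi_z\partial\sigma \ \big|\ \sigma\in C_{k+1}(V^{b+\ell}),\ \partial\sigma\in C_k(V^b)\bigr\}.
\]
\end{definition}

This vector space has dimension at most $C$. It increases with $\ell$ and with $V$, and it does not change when a constant is added to $g$. For $\ell=0$ it depends only on the simplices of $V$ that contain $z$.

\begin{lemma}\label{lem:E}
Suppose that $z$ is the only vertex of $V$ with value $b$. For $0\le\ell<\ell'$, the number of bars of $g^\eta|_V$ with birth $b$ and length in $(\ell,\ell']$ is $\dim E_g(z,\ell';V)-\dim E_g(z,\ell;V)$.
\end{lemma}

\begin{proof}
Let $\mathcal Z^s$ and $\mathcal B^s$ be the reduced $k$-cycles and the $k$-boundaries of $V^s$. The map from level $s$ to level $t$ has rank $\dim\mathcal Z^s-\dim(\mathcal B^t\cap C_k(V^s))$. Take $t=b+\ell$ and subtract the value for $s$ just below $b$ from the value for $s=b$. The kernel of $\Pi_z$ on $C_k(V^b)$ is $C_k(V^{b-})$. Hence the number of bars with birth $b$ and length greater than $\ell$ is $\dim(\mathcal Z^b/\mathcal Z^{b-})-\dim E_g(z,\ell;V)$.
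\end{proof}

Let $R$ be a positive multiple of $\eta$ and write $V_z=V\cap(z+[-R,R]^d)$. Let $q\ge1$ be an integer with $R/(q+1)\ge6\eta\sqrt d$. For $1\le i\le q$, let $\psi_i\ge0$ be a function that vanishes outside the shell
\[
 \frac{iR}{q+1}<\abs{x-z}<\frac{(i+1)R}{q+1}
\]
and equals $1$ when $\abs{x-z}$ is in the closed middle third of this range. The next lemma is the heart of the locality theorem.

\begin{lemma}\label{lem:shells}
Let $\ell>0$ and $g_\xi=g+\sum_i\xi_i\psi_i$. The set of $\xi\in\R^q$ for which
$E_{g_\xi}(z,\ell;V_z)\ne E_{g_\xi}(z,\ell;V)$
has Lebesgue measure at most $C(2\ell)^q$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Call these $\xi$ \emph{bad}. They form a finite union of polyhedral sets. It suffices to show that each coset of $2\ell\Z^q$ contains at most $C$ bad points. Note that $b=g_\xi(z)$ does not depend on $\xi$.

Let $\xi\ne\xi'$ lie in one coset. Let $i$ be the first index at which they differ, and suppose that $\xi'_i<\xi_i$. We claim that
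\begin{equation}\label{eq:cut}
 E_{g_\xi}(z,\ell;V)\subset E_{g_{\xi'}}(z,\ell;V_z).
\end{equation}
Let $\sigma$ be a chain as in the definition of the left side. Let $\rho$ be the middle radius of the $i$-th shell, and let $\sigma'$ be the part of $\sigma$ formed by the simplices contained in the closed ball of radius $\rho$ about $z$. In this ball $g_{\xi'}\le g_\xi$. Hence $\sigma'$ is a chain in $V_z$, and $g_{\xi'}\le b+\ell$ on its vertices.

Consider a simplex $\tau$ that occurs in $\partial\sigma'$. If it occurs in $\partial\sigma$, then $g_{\xi'}\le g_\xi\le b$ on its vertices. If not, it is also a face of a simplex of $\sigma-\sigma'$. Its vertices are then at distance between $\rho-\eta\sqrt d$ and $\rho$ from $z$. There $\psi_i=1$, so $g_{\xi'}\le g_\xi-2\ell<b$. Thus $\sigma'$ is admissible for the right side of \eqref{eq:cut}. Every simplex containing $z$ lies in the ball, so $\Pi_z\partial\sigma'=\Pi_z\partial\sigma$. This proves the claim.

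If $\xi'$ is bad, then \eqref{eq:cut} gives $\dim E_{g_\xi}(z,\ell;V)<\dim E_{g_{\xi'}}(z,\ell;V)$. So distinct bad points of a coset have distinct values of this dimension, which is at most $C$.
\end{proof}

\begin{theorem}\label{thm:locality}
Let $z$ be a vertex of a box $V$, let $\ell\ge\eta^H$, and let $R\le1$. Then
\[
 \mathbb P\bigl(E_f(z,\ell;V_z)\ne E_f(z,\ell;V)\bigr)\le C\exp\bigl(-c(R^H/\ell)^{1/(d+1)}\bigr).
\]
\end{theorem}

\begin{proof}
Let $q=\lfloor c_0(R^H/\ell)^{1/(d+1)}\rfloor$, where $c_0$ is a small constant. We may assume that $q\ge1$. Then $q+1\le2c_0R/\ell^{1/H}\le2c_0R/\eta$, so the shells are wide enough. Choose the $\psi_i$ to be smooth, with derivatives of each order $n\le d+1$ bounded by $C(q/R)^n$. By \eqref{eq:CM}, $\norm{\psi_i}_0\le CR^{-H}q^{d+1}$. For small $c_0$, this gives $2\ell\norm{\psi_i}_0\le e^{-1}$.

Let $\Gamma$ be the Gram matrix of the $\psi_i$ in the Cameron--Martin space of $h_0$. Orthogonal projection gives $f=g+\sum_i\xi_i\psi_i$, where $\xi$ is independent of $g$ and is Gaussian with covariance $\Gamma^{-1}$. By Hadamard's inequality, the density of $\xi$ is at most $(\det\Gamma)^{1/2}\le\prod_i\norm{\psi_i}_0$. Conditioning on $g$ and applying Lemma~\ref{lem:shells}, we bound the probability by $Ce^{-q}$.
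\end{proof}

Almost surely $f$ takes distinct values at distinct vertices. So Theorem~\ref{thm:intro-locality} follows from Theorem~\ref{thm:locality} and Lemma~\ref{lem:E}.

\subsection{Markings}

We now tie the grid to $\eps$. Let $\delta=\eps^{\alpha+3}$, and let $\eta$ and $R$ be the largest integer powers of $2$ with
\[
 \eta^H\le\eps\delta,\qquad R^H\le\eps\lambda^{2d+2}.
\]
Then $\eps\le R^H\lap\eps$, and the probability in Theorem~\ref{thm:locality} is negligible for $\ell\in[\eps/6,6\eps]$. By \eqref{eq:modulus}, w.o.p.\ $f$ oscillates by at most $\delta$ on every cube of side $\eta$ in $[0,2]^d$.

Let $V=[0,T]^d$ be a box with $1\le T\le2$. For an interval $J=(t,t']$ and a vertex $z$ of $V$, put
\[
 A_z^J=\dim E_f(z,\eps t';V_z)-\dim E_f(z,\eps t;V_z).
\]
Call $J$ \emph{aligned} if the endpoints of $\eps J$ lie in $\delta\Z$.

\begin{lemma}\label{lem:marks}
The following hold w.o.p.
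\begin{enumerate}
\item For all $z$ and all aligned $J\subset(1/6,6]$, the number of bars of $f^\eta|_V$ with birth $f(z)$ and length in $\eps J$ is $A_z^J$.
\item For all $J\subset(1/5,5]$ and all grid cubes $P\subset V$ of side $R$, we have $\sum_{z\in P}A^J_z\lap1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:locality}, Lemma~\ref{lem:E} and a union bound. Since $E_f$ increases with the box, on the same event (1) holds for every box between $V_z$ and $V$.

For (2), enlarge $J$ to an aligned interval in $(1/6,6]$, and let $V'$ be the union of the $V_z$ with $z\in P$. The sum is at most the number of bars of $f^\eta|_{V'}$ that are longer than $\eps/6$. The box $V'$ has sides at most $3R$. So it has a triangulation with $\lap1$ simplices, each of diameter at most $(\eps/20\lambda)^{1/H}$. Now apply \eqref{eq:modulus} and Lemma~\ref{lem:count}.
\end{proof}

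Let $Z=Q\cap\eta\Z^d$. Call $z\in Z$ \emph{inner} if $z+[-R,R]^d\subset Q$, and \emph{outer} otherwise.

\begin{definition}\label{def:marking}
A \emph{marking} is a family of random variables $A_z=F_z(f(z+\cdot)-f(z))$, $z\in Z$, where $F_z:C([-R,R]^d)\to[0,C]$ is measurable, such that the following hold.
\begin{enumerate}
\item For inner $z$, the functional $F_z=F$ does not depend on $z$ and is invariant under the reflection $x\mapsto-x$.
\item W.o.p., $\sum_{z\in P}A_z\lap1$ for every grid cube $P\subset Q$ of side $R$. This is required both for the given $\varphi$ and for $\varphi=0$.
\end{enumerate}
The \emph{intensity} of the marking is $\iota=\eps^\alpha\eta^{-d}\,\E F(B)$.
\end{definition}

Let $e_z=\E F_z(B)$ and $e=\E F(B)$. Since $B$ has stationary increments, condition (2) gives
\begin{equation}\label{eq:means}
 \sum_{z\in P}(e_z+e)\lap1\quad\text{for cubes $P$ of side $R$},\qquad\text{and}\qquad\iota\lap1.
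\end{equation}

\begin{example}
The constant family $A_z=\eps^{-\alpha}\eta^d$ is a marking of intensity $1$. By Lemma~\ref{lem:marks} with $V=Q$, the family $(A_z^J)$ is a marking for each $J\subset(1/5,5]$. Its intensity $\iota_\eps(J)$, as a function of $J$, defines a measure of mass $\lap1$.
\end{example}

\subsection{The intensity of bars}

\begin{proposition}\label{prop:intensity}
There is $\kappa\in(0,\infty)$ such that $\abs{\iota_\eps(J)-\kappa m(J)}\le C\eps$ for all intervals $J\subset(1/2,3]$.
\end{proposition}

\begin{proof}
We may take $\varphi=0$. For $S>0$, let $\mu_S(J)$ be $S^{-d}$ times the expected number of bars of $B|_{[0,S]^d}$ with length in $J$. Self-similarity gives
\begin{equation}\label{eq:scaling}
 \mu_S(tJ)=t^{-\alpha}\mu_{St^{-1/H}}(J).
\end{equation}

Let $\phi$ be a Lipschitz function supported in $[1/4,4]$. Let $T\in[1,2]$, and let $V$ be the largest box contained in $[0,T]^d$. After a dilation of the domain, $B|_{[0,T]^d}$ is w.o.p.\ within $2\delta$ of $B^\eta|_V$. Consider the sum of $\phi(\ell/\eps)$ over the bars of $B|_{[0,T]^d}$. By stability and Lemma~\ref{lem:marks}, w.o.p.\ it differs from the corresponding sum of the local counts $A_z$ by $\lap R^{-d}(\delta/\eps)\Lip\phi$. The exceptional event contributes negligibly to expectations, by Lemma~\ref{lem:count} and the Cauchy--Schwarz inequality. The vertices within distance $R$ of $\partial V$ contribute $\lap R^{1-d}\norm\phi_\infty$. There are $(1+O(R))(T/\eta)^d$ other vertices, and each has mean contribution $\eps^{-\alpha}\eta^d\iota_\eps(\phi)$. Multiply by $\eps^\alpha T^{-d}$ and use \eqref{eq:scaling}. Since $\eps^\alpha\le R^d$, $R\lap\eps^{1/H}$ and $H<1$, we obtain
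\begin{equation}\label{eq:cauchy}
 \abs{\mu_{T\eps^{-1/H}}(\phi)-\iota_\eps(\phi)}\le C\bigl(\eps\norm\phi_\infty+\eps^2\Lip\phi\bigr).
\end{equation}

For $S=\eps^{-1/H}$ and $S\le S'\le2S$, this bounds $\abs{\mu_{S'}(\phi)-\mu_S(\phi)}$. Summing over $S,2S,4S,\dots$ shows that $\mu_S(\phi)$ converges as $S\to\infty$, and that \eqref{eq:cauchy} holds with the limit in place of its first term. By \eqref{eq:scaling}, $\mu_S$ converges vaguely on all of $(0,\infty)$, and the limit satisfies $\mu(tJ)=t^{-\alpha}\mu(J)$. Hence $\mu=\kappa m$ for some $\kappa\in[0,\infty)$. Approximating $1_J$ from above and below by functions with Lipschitz constant $1/\eps$ gives the stated bound.

It remains to prove that $\kappa>0$. In the interior of $Q$, choose disjoint spheres $\Sigma$ and $\Sigma'$, of dimensions $k$ and $d-1-k$, with linking number $\pm1$. The event $\max_\Sigma B+2<\min_{\Sigma'}B$ has probability $p_0>0$, as one sees by a Cameron--Martin shift by a large smooth bump. Let $S$ be an integer, and divide $[0,S]^d$ into unit cubes. For each cube in which the translated event occurs, choose an integer $t$ with $B\le t$ on its copy of $\Sigma$ and $B>t+1$ on its copy of $\Sigma'$. For fixed $t$, these copies of $\Sigma$ are linearly independent in $\tilde H_k(\{B\le t+1\})$, since their linking numbers with the copies of $\Sigma'$ form an invertible diagonal matrix. A bar of length $\ell$ contains at most $\lfloor\ell\rfloor$ of the intervals $[t,t+1]$. Summing over $t$ and taking expectations, we find that
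\[
 p_0\le\int_{[1,\infty)}\ell\,d\mu_S(\ell)\le\sum_{i\ge0}2^{i+1-i\alpha}\,\mu_{S2^{-i/H}}([1,2]).
\]
The numbers $\mu_S([1,2])$ are bounded for large $S$ by vague convergence, and they are at most $CS^d$ for all $S>0$ by Lemma~\ref{lem:count}. If $\kappa$ were zero, then, since $\alpha>1$, the right side would tend to zero by dominated convergence.
\end{proof}

\section{Counting bars near a level}

This section compares the number of bars in a small rectangle with the occupation measure. The local time may be small, and where it is small, a given error in the count is expensive to transport. We therefore need errors that are controlled by the local number of bars. Put
\[
 \beta=\frac\gamma{\alpha-1}\in\Bigl(0,\frac12\Bigr],\qquad M_j=\Bigl(\frac{u_j}\eps\Bigr)^{\alpha-1},\qquad\text{so that}\quad\Bigl(\frac\eps{u_j}\Bigr)^\gamma=M_j^{-\beta}.
\]
Let $j_*$ be the largest $j$ with $(R2^j)^{\min\{H,1-H\}}\le\lambda^{-3}$. Then $j_*\le C\lambda$, $2^{-j_*}\ge\lambda^6R$, $2^{-j_*}\lap R$, and $1\le M_{j_*}\lap1$.

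In the next two subsections, fix a marking, a level $y\in\R$, and an interval $I\subset[y-5\eps,y+5\eps]$ of length $s\eps\ge\delta$. Put
\[
 X_z=A_z1_I(f(z)),\qquad G_j(x)=g_j(y-w_j(x)).
\]
Thus $G_j(x)$ is the density of $f(x)$ at $y$ given $\cF_j$, and it is a martingale in $j$.

\subsection{One vertex}

\begin{lemma}\label{lem:vertex}
W.o.p., for all $j\le j_*$ and $z\in Z$, up to a negligible error,
\[
 \E[X_z\mid\cF_j]=(1+\vartheta)\,s\eps\,e_z\,G_j(z).
\]
Here $\abs\vartheta\le1$, and $\abs\vartheta\lap M_j^{-\beta}$ if $z$ is inner.
\end{lemma}

\begin{proof}
Assume \eqref{eq:smooth}. Use coordinates centered at $z$, omit the index $j$, and write $\rho=2^{-j}$. Decompose $h=h(0)r+h^\perp$. Then $h^\perp$ is independent of $h(0)$, and its law is invariant under reflection. Its Cameron--Martin space is the subspace of that of $h$ on which $v(0)=0$. Put $\Psi(v)=\E F_z(h^\perp+v)$. Conditioning on $f(0)=t$ gives
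\begin{equation}\label{eq:condition}
 \E[X_z\mid\cF_j]=\int_Ig(t-w(0))\,\Psi(v_t)\,dt,\qquad v_t=w-w(0)+(t-w(0))(r-1).
\end{equation}
If $\abs{y-w(0)}>\lambda u$, both sides of the asserted formula are negligible. Otherwise, for $t\in I$,
\begin{equation}\label{eq:density}
 g(t-w(0))=\bigl(1+O(\lambda\eps/u)\bigr)\,G_j(z).
\end{equation}

The functional $F_z$ sees only $[-R,R]^d$, so we may replace $v_t$ by $\chi(\cdot/R)v_t$. Write this function as $v'+v''$, where $v'(x)=\chi(x/R)\,\nabla w(0)\cdot x$. By Taylor's formula, \eqref{eq:smooth}, \eqref{eq:CM} and Lemma~\ref{lem:covariance}, the Cameron--Martin norms satisfy
\begin{equation}\label{eq:shifts}
 \norm{v'}\le C\lambda(R/\rho)^{1-H},\qquad
 \norm{v''}\le C\lambda\bigl((R/\rho)^{2-H}+(R/\rho)^H\bigr)\le C\lambda(R/\rho)^H.
\end{equation}
Both are $O(\lambda^{-2})$, because $j\le j_*$. The Cameron--Martin formula reads
\[
 \Psi(v_t)=\E\Bigl[F_z(h^\perp)\exp\bigl(\xi'+\xi''-\tfrac12\norm{v'+v''}^2\bigr)\Bigr],
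\]
where $\xi',\xi''$ are centered Gaussian variables with standard deviations $\norm{v'},\norm{v''}$. When $\abs{\xi'}\le\lambda\norm{v'}$ and $\abs{\xi''}\le\lambda\norm{v''}$, the exponential equals
\[
 1+\xi'+O\bigl(\lambda^2\norm{v'}^2+\lambda\norm{v''}\bigr)=1+O(1/\lambda).
\]
The complementary event contributes negligibly, by the Cauchy--Schwarz inequality. Since $F_z\ge0$, it follows that $\Psi(v_t)=(1+\vartheta_t)\Psi(0)$ up to a negligible error, with $\vartheta_t=O(1/\lambda)$.

If $z$ is inner, then $\E[F_z(h^\perp)\xi']=0$. Indeed, $v'$ is odd, so reflection changes the sign of $\xi'$ and preserves $F_z(h^\perp)$. In this case \eqref{eq:shifts} gives
\[
 \abs{\vartheta_t}\lap(R/\rho)^{2-2H}+(R/\rho)^H\lap(\eps/u)^{2/H-2}+\eps/u\le2M_j^{-\beta}.
\]

Finally, $e_z=\E\Psi(v)$, where $v=w-w(0)+h(0)(r-1)$ is formed with $\varphi=0$. This random function satisfies \eqref{eq:shifts} w.o.p. Hence $e_z$ is related to $\Psi(0)$ by the same estimates. Substituting these and \eqref{eq:density} into \eqref{eq:condition} proves the lemma.
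\end{proof}

\subsection{Sums over vertices}

Put
\[
 N_j=\eps^{1-\alpha}\eta^d\sum_{z\in Z}G_j(z),\qquad N=N_{j_*}.
\]
The random variable $N$ depends on $\eps$ and $y$, but not on $I$ or on the marking.

\begin{proposition}\label{prop:sum}
W.o.p., $N\lap\eps^{1-\alpha}$ and
\[
 \abs[\Big]{\sum_{z\in Z}X_z-s\iota N}\lap s(1+N)^{1-\beta}+\sqrt{s\iota N}+1.
\]
\end{proposition}

\begin{proof}
All estimates below hold w.o.p. Partition $Z$ by half-open dyadic cubes, adding the upper faces of $Q$ to the adjacent cubes. For a dyadic cube $P$, let $N_{j,P}$ be its contribution to $N_j$, and let
\[
 Y_{j,P}=\sum_{z\in P}\bigl(\E[X_z\mid\cF_j]-s\eps\,e\,G_j(z)\bigr).
\]
With $X=\sum_zX_z$, the sum over all vertices is $Y_j=\E[X\mid\cF_j]-s\iota N_j$. Both $N_j$ and $Y_j$ are martingales.

\emph{Step 1: one cube.} Let $P$ have side $2^{-j}$, with $j\le j_*$. We claim that, up to a negligible error,
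\begin{equation}\label{eq:cube}
 N_{j,P}\le CM_j,\qquad\abs{Y_{j,P}}\lap sM_j^{-\beta}N_{j,P}.
\end{equation}
The first bound holds because $g_j\le C/u_j$. For the inner vertices, the second follows from Lemma~\ref{lem:vertex} and $\iota\lap1$.

For the outer vertices, divide $P$ into dyadic cubes $P'$ of side $\rho'\asymp\lambda^{-2}2^{-j}$. Note that $\rho'\ge R$. By \eqref{eq:smooth}, $w_j$ oscillates by at most $Cu_j/\lambda$ on $P'$. So either $G=\max_{P'}G_j$ is negligible, or $\abs{y-w_j}\le2\lambda u_j$ and $G_j\ge cG$ throughout $P'$. Consider the second case. The outer vertices of $P'$ are covered by $C(\rho'/R)^{d-1}$ cubes of side $R$. By Lemma~\ref{lem:vertex} and \eqref{eq:means}, they contribute $\lap s\eps G(\rho'/R)^{d-1}$. On the other hand, $N_{j,P'}\ge c\,\eps G(\rho'/R)^d$, since $\eps^{-\alpha}\ge R^{-d}$. The ratio is $\lap sR/\rho'\lap s\eps/u_j\le sM_j^{-\beta}$. This proves \eqref{eq:cube}.

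\emph{Step 2: martingale increments.} For $P$ of side $2^{-j-1}$, the variables $N_{j+1,P}$ and $Y_{j+1,P}$ are functions of the restriction of $w_{j+1}$ to $P+[-R,R]^d$. Given $\cF_j$, they fall into $C$ independent classes. Lemma~\ref{lem:bernstein} and \eqref{eq:cube} therefore give, for $j<j_*$,
\begin{equation}\label{eq:increments}
 \abs{N_{j+1}-N_j}\lap\sqrt{M_jN_j}+M_j,\qquad
 \abs{Y_{j+1}-Y_j}\lap sM_j^{-\beta}\bigl(\sqrt{M_jN_j}+M_j\bigr).
\end{equation}
The first bound implies $\abs{\sqrt{N_{j+1}}-\sqrt{N_j}}\lap\sqrt{M_j}$, as one sees by treating the cases $N_j\ge M_j$ and $N_j<M_j$ separately. The $M_j$ decrease geometrically, so $\abs{\sqrt N-\sqrt{N_j}}\lap\sqrt{M_j}$. Hence
\begin{equation}\label{eq:Nj}
 N_j\lap N+M_j,\qquad N\lap M_0=\eps^{1-\alpha}.
\end{equation}

\emph{Step 3: choice of the starting scale.} These estimates hold for all $j$ at once, so we may use them from a random index onward. Let $i$ be the first index with $M_i\le1+N$, or $i=j_*$ if there is none. Then $M_i\lap1+N\lap M_i$. Here we use \eqref{eq:Nj} if $i=0$, and $M_{j_*}\lap1$ if there is no such index. For $j\ge i$, we have $N_j\lap1+N$. Summing \eqref{eq:cube} over $P$ gives $\abs{Y_i}\lap s(1+N)^{1-\beta}$. Since $\beta\le1/2$, \eqref{eq:increments} gives
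\[
 \abs{Y_{j+1}-Y_j}\lap sM_j^{1/2-\beta}(1+N)^{1/2}\lap s(1+N)^{1-\beta}\qquad(i\le j<j_*).
\]
There are at most $C\lambda$ terms, so $\abs{Y_{j_*}}\lap s(1+N)^{1-\beta}$.

\emph{Step 4: the remaining noise.} For $P$ of side $2^{-j_*}\lap R$, we have $\sum_{z\in P}X_z\lap1$ by Definition~\ref{def:marking}. Given $\cF_{j_*}$, these sums fall into $C$ independent classes. By Lemma~\ref{lem:bernstein},
\[
 \abs{X-\E[X\mid\cF_{j_*}]}\lap\E[X\mid\cF_{j_*}]^{1/2}+1\le\sqrt{s\iota N}+\abs{Y_{j_*}}+2.
\]
Together with Step 3, this completes the proof.
\end{proof}

\subsection{Discrepancy of the diagram}

\begin{theorem}\label{thm:discrepancy}
There is a constant $C$ such that almost surely the following holds, with $K=\lambda^C$, for all sufficiently small $\eps\in2^\Z$. Let $I$ be any interval of length $\eps$, and let $n=1+\eps^{-\alpha}\omega_f(I)$.
\begin{enumerate}
\item We have $n\le K\eps^{1-\alpha}$.
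\item If $I'$ is a half of $I$, then $\abs{\eps^{-\alpha}\omega_f(I')-n/2}\le Kn^{1-\beta}$.
\item Let $\mu$ be $D(f)$ or any $\Lambda_\theta(f)$. If $s\le1$, and $I'\subset I$ and $J\subset(1,2]$ are intervals with $\abs{I'}\le s\eps$ and $\abs J\le s$, then
\[
 \abs[\Big]{\mu(I'\times\eps J)-\kappa\,n\,m(J)\frac{\abs{I'}}\eps}\le K\bigl(sn^{1-\beta}+1\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sum} for all $y\in\eps\Z$ with $\abs y\le1/\eps$, for all intervals in $[y-5\eps,y+5\eps]$ with distinct endpoints in $\delta\Z$, for the constant marking, and for all aligned markings $A^J$. There are polynomially many choices. By the Borel--Cantelli lemma, almost surely for all small $\eps\in2^\Z$, all of these estimates hold, Lemma~\ref{lem:marks} holds for $Q$, and $f$ oscillates by at most $\delta$ on cubes of side $\eta$. Choose $y\in\eps\Z$ with $I\subset[y,y+2\eps]$. If $\abs y>1/\eps$ and $\eps$ is small, the measures in question vanish near $I$ and the claims are trivial. So assume that $\abs y\le1/\eps$.

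Moving the endpoints of $I'$ or $\eps J$ by $O(\delta)$ changes each main term below by $O(N\delta/\eps)\lap1$. Now $\omega_f(I')$ lies, up to $O(\eta)$, between the values of $\eta^d\#\{z\in Z\mid f(z)\in I'\}$ for a slightly smaller and a slightly larger interval with endpoints in $\delta\Z$. So the constant marking gives
\begin{equation}\label{eq:occupation}
 \abs[\Big]{\eps^{-\alpha}\omega_f(I')-N\frac{\abs{I'}}\eps}\lap(1+N)^{1-\beta}\quad\text{for every interval }I'\subset[y,y+4\eps].
\end{equation}
In particular $\abs{n-N}\lap(1+N)^{1-\beta}$, and hence $n\lap1+N\lap n$. We may therefore replace $N$ by $n$ in the main terms, and $1+N$ by $n$ in the errors. This gives (1) and (2). It also gives (3) for every $\Lambda_\theta(f)$, because $m(J)\le Cs$ and
\[
 \Lambda_\theta(f)(I'\times\eps J)=\kappa\int_J\eps^{-\alpha}\omega_f(I'+\theta\eps t)\,m(dt).
\]

By stability, $D(f)(I'\times\eps J)$ lies between the masses that $D(f^\eta)$ gives to two rectangles with corners in $\delta\Z^2$, obtained by moving the sides by $O(\delta)$. The smaller one may be empty. By Lemma~\ref{lem:marks}(1), these masses are sums of the form treated in Proposition~\ref{prop:sum}. By Proposition~\ref{prop:intensity}, their intensities are $\iota=\kappa m(J)+O(\eps)$. Since $N^\beta\lap\eps^{-\gamma}\le\eps^{-1}$, we have $s\eps N\lap s(1+N)^{1-\beta}$. So the error in $\iota$ is acceptable, and also
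\[
 \sqrt{s\iota N}\le Cs\sqrt N+C\sqrt{s\eps N}\lap s(1+N)^{1-\beta}+1.
\]
This proves (3) for $D(f)$.
\end{proof}

A \emph{Whitney square} is a set $S=I\times(\eps,2\eps]$, where $I$ is a half-open dyadic interval of length $\eps=\eps_S$. These squares tile $\R^2_\le\setminus\Delta$.

\begin{corollary}\label{cor:weyl}
Almost surely, as $\ell\downarrow0$ and uniformly over intervals $I$,
\[
 D(f)\bigl(I\times(\ell,\infty)\bigr)=\kappa\,\omega_f(I)\,\ell^{-\alpha}+O\bigl(\ell^{\gamma-\alpha}\log^C(1/\ell)\bigr).
\]
\end{corollary}

\begin{proof}
The set has $\Lambda_0(f)$-measure $\kappa\,\omega_f(I)(\ell^{-\alpha}-1)$, and it meets each Whitney square in a rectangle. By Theorem~\ref{thm:discrepancy}, the two measures of such a rectangle differ by $\lap\eps^{(1-\alpha)(1-\beta)}=\eps^{1-\alpha+\gamma}$. Only $O(1/\eps)$ squares of each side $\eps\ge\ell/2$ carry mass, and the large squares contribute $O(1)$ in total. Sum over $\eps$.
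\end{proof}

\section{Transport below the moment threshold}

We now convert the counting estimates into couplings and then prove the lower bounds. From here on, constants may also depend on $p$ and on the realization of the field.

\subsection{From discrepancy to couplings}

A \emph{subsquare of generation $i$} of a Whitney square is one of the $4^i$ squares obtained by $i$ successive bisections. We say that $I'\times(\eps',2\eps']$ is \emph{above} $I\times(\eps,2\eps]$ if $I\subsetneq I'$.

\begin{lemma}\label{lem:transport}
There is an absolute constant $C_0$ with the following property. Let $\eps_0\in2^\Z$, and let $\mu,\nu$ be Radon measures on $\R\times(0,2\eps_0]$. Suppose that each Whitney square $S$ in this strip is given a number $E_S\ge0$ and an integer $q_S\ge0$ such that
\begin{enumerate}
\item $\abs{\mu(U)-\nu(U)}\le2^{-i}E_S$ for all subsquares $U$ of $S$ of generation $i\le q_S$;
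\item $\sum_{S'\text{ above }S}(\eps_S/\eps_{S'})\,\abs{\mu(S')-\nu(S')}\le E_S$;
\item if $q_S>0$, then $\nu(U)\ge C_0(q_S+1)2^{-q_S}E_S$ for all subsquares $U$ of generation $q_S$.
\end{enumerate}
Then
\[
 W_p(\mu,\nu)^p\le C\sum_S\bigl(\nu(S)+E_S\bigr)\bigl(2^{-q_S}\eps_S\bigr)^p.
\]
\end{lemma}

\begin{proof}
Call the subsquares of $S$ of generation $q_S$ \emph{cells}. Let $\phi$ be the function that is constant on each cell $U$, with integral $\nu(U)-\mu(U)$ over $U$. We first construct a vector field $v$ on the open half-plane with $\operatorname{div}v=\phi$.

On $S$, write $\phi$ as its mean plus a sum of functions $\phi_U$, one for each subsquare $U$ of generation $i<q_S$. Here $\phi_U$ is supported in $U$, is constant on the four quarters of $U$, and has integral zero. By (1), $\abs{\phi_U}\le C2^iE_S/\eps_S^2$. Put the lower left corner of $U$ at the origin, and let $\bar\phi_U(x_2)$ be the horizontal average of $\phi_U$ in $U$. The field
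\[
 \Bigl(\int_0^{x_1}\bigl(\phi_U(t,x_2)-\bar\phi_U(x_2)\bigr)dt,\ \int_0^{x_2}\bar\phi_U(t)\,dt\Bigr)
\]
on $U$ has divergence $\phi_U$, has no flux through $\partial U$, and has size at most $CE_S/\eps_S$. For the mean on $S$, use a vertical field in the column of $S$ that vanishes above $S$, is linear in $S$, and is constant below $S$. Its size is at most $\abs{\mu(S)-\nu(S)}/\eps_S$. The sum $v$ of all these fields is locally finite. By (2), $\abs v\le C(q_S+1)E_S/\eps_S$ on $S$.

Let $\Phi(U,U')=-\Phi(U',U)$ be the flux of $v$ from a cell $U\subset S$ to an adjacent cell $U'$. For an absolute constant $C_0$,
\[
 \sum_{U'}\Phi(U,U')=\nu(U)-\mu(U),\qquad\sum_{U'}\abs{\Phi(U,U')}\le C_0(q_S+1)2^{-q_S}E_S.
\]
If $q_S=0$, adjoin to the cell $S$ the point of $\Delta$ below its center, and give that point mass $C_0E_S$ in both measures. This does not affect $W_p$. By (3), every cell now satisfies $\sum_{U'}\abs{\Phi(U,U')}\le\nu(U)$.

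Send mass $\Phi(U,U')^+$ from $U$ to $U'$, and keep the rest of $\nu(U)$ in $U$. Each cell then holds mass $\mu(U)$. Products of normalized restrictions of $\nu$ and $\mu$ turn this plan into a coupling. A move between adjacent cells has length at most $\diam U+\diam U'$. So the cost is at most $C\sum_U\nu(U)(\diam U)^p$, where $\nu(U)$ includes the added mass. This is the stated bound.
\end{proof}

Theorem~\ref{thm:discrepancy} supplies the hypotheses of this lemma and yields the main result.

\begin{theorem}\label{thm:main}
Almost surely, $W_p(D(f),\Lambda_\theta(f))<\infty$ for all $p>p_*$ and all $\theta\in[0,1]$.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:discrepancy}, and let $\eps_0\in2^\Z$ be small. The parts of the two measures with length greater than $2\eps_0$ are finite, and we send them to $\Delta$. Let $\mu$ and $\nu$ be the remaining parts of $D(f)$ and $\Lambda_\theta(f)$. Choose an integer $M$ such that all births lie in $(-M,M)$. For Whitney squares outside $[-M,M]\times\R$, put $E_S=q_S=0$. For any other square $S=I\times(\eps,2\eps]$, let $n$ and $K$ be as in Theorem~\ref{thm:discrepancy}.

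By part (2) of that theorem, each of the two squares directly below $S$ has a value of $n$ that is at least $2^{\alpha-1}n-2^\alpha Kn^{1-\beta}$. Since $\alpha>1$, this is at least $n$ as soon as $n\ge C_1K^{1/\beta}$, for a suitable constant $C_1$. Also, $K$ increases as $\eps$ decreases. By induction, every square in the strip above $S$ has a value of $n$ that is at most
\[
 \bar n=\max\{n,C_1K^{1/\beta}\}.
\]
Put $E_S=4K\bar n^{1-\beta}$. Condition (2) of Lemma~\ref{lem:transport} then follows from Theorem~\ref{thm:discrepancy}(3) with $s=1$.

If $n^\beta\le2K\lambda^2$, put $q_S=0$. Otherwise define $q_S\ge1$ by
\[
 K\lambda^2n^{-\beta}\le2^{-q_S}<2K\lambda^2n^{-\beta}.
\]
In the second case $\bar n=n$ and $q_S\le C\lambda$. In both cases $sn^{1-\beta}\ge1$ for $s\ge2^{-q_S}$, because $\beta\le1/2$. So Theorem~\ref{thm:discrepancy}(3) gives condition (1). If $q_S>0$ and $s=2^{-q_S}$, it also gives, for each cell $U$,
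\[
 \nu(U)\ge cs^2n-2Ksn^{1-\beta}\ge(c\lambda^2-2)Ksn^{1-\beta}.
\]
This implies condition (3) when $\eps_0$ is small.

We have $\nu(S)+E_S\lap n$ and $2^{-q_S}\lap n^{-\beta}$. There are $O(1/\eps)$ relevant squares of side $\eps$, and $1\le n\lap\eps^{1-\alpha}$. Their total contribution to the bound in Lemma~\ref{lem:transport} is therefore
\[
 \lap\eps^{p-1}\max\bigl\{1,\eps^{(1-\alpha)(1-\beta p)}\bigr\}=\max\bigl\{\eps^{p-1},\ \eps^{(1+\gamma)p-\alpha}\bigr\}.
\]
Both exponents are positive for $p>p_*$, so the sum over $\eps$ converges.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Almost surely the following hold.
\begin{enumerate}
\item If $1\le p\le2\alpha/(1+\alpha)$, then $W_p(D(f),\Lambda_\theta(f))=\infty$ for all $\theta$.
\item If $1\le p\le\alpha/2$, then $W_p(D(f),\Lambda_\theta(f))$ is finite for at most one $\theta$.
\end{enumerate}
\end{theorem}

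\begin{proof}
For small $\eps\in2^\Z$, let $\Omega_\eps=\R\times(\eps,2\eps]$. Its $\Lambda_\theta(f)$-measure is a positive constant times $\eps^{-\alpha}$.

(1) By Corollary~\ref{cor:weyl}, there are at most $C\eps^{-\alpha}$ bars longer than $\eps/2$. The balls of radius $t\eps^{(1+\alpha)/2}$ about these points have total area at most $Ct^2\eps$. On $\Omega_\eps$, the density of $\Lambda_\theta(f)$ has $L^2$ norm at most $C\eps^{-\alpha-1/2}\norm{L_f}_2$. By the Cauchy--Schwarz inequality, the balls cover mass at most $Ct\eps^{-\alpha}$ in $\Omega_\eps$. Fix a small $t$. Then half of the mass in $\Omega_\eps$ is at distance at least $t\eps^{(1+\alpha)/2}$ from all bars and from $\Delta$. Moving it costs at least $c\,\eps^{p(1+\alpha)/2-\alpha}\ge c$. The strips $\Omega_\eps$ are disjoint, so the total cost is infinite.

(2) By the triangle inequality, it suffices to show that every coupling $\pi$ of $\Lambda_\theta(f)$ and $\Lambda_{\theta'}(f)$ has infinite cost when $\theta\ne\theta'$. Let $\psi\ge0$ be a nonzero smooth function supported in $(1,2)$. Put $\Phi(b,\ell)=\bar b\,\psi(\ell/\eps)$, where $\bar b$ is the truncation of $b$ to a bounded interval containing all births. Then $\Lip\Phi\le C/\eps$, and
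\[
 \abs{\Lambda_\theta(f)(\Phi)-\Lambda_{\theta'}(f)(\Phi)}=\kappa\abs{\theta-\theta'}\int\ell\,\psi(\ell/\eps)\,m(d\ell)=c\,\eps^{1-\alpha}.
\]
Let $\Xi_\eps$ be the set of pairs with at least one member in $\Omega_\eps$. It follows that
\[
 \int_{\Xi_\eps}\norm{x-x'}_\infty\,d\pi\ge c\,\eps^{2-\alpha},\qquad\text{while}\qquad\pi(\Xi_\eps)\le C\eps^{-\alpha}.
\]
By H\"older's inequality, the cost on $\Xi_\eps$ is at least $c\,\eps^{2p-\alpha}\ge c$. Each pair lies in at most two of the sets $\Xi_\eps$, so the total cost is infinite.
\end{proof}

\subsection{The distance between two diagrams}

\begin{theorem}\label{thm:residue}
Let $f=B+\varphi$ and $f'=B'+\varphi'$, with any joint law for $(B,B')$. Almost surely,
\begin{equation}\label{eq:residue}
 \lim_{p\downarrow\alpha}\,(p-\alpha)\,W_p(D(f),D(f'))^p=\frac{\alpha\kappa}{2^\alpha}\int_\R\abs[\big]{L_f^{1/\alpha}-L_{f'}^{1/\alpha}}^\alpha,
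\end{equation}
and for $p_*<p\le\alpha$, we have $W_p(D(f),D(f'))<\infty$ if and only if $\omega_f=\omega_{f'}$.
\end{theorem}

\begin{proof}
Write $L,L'$ for the local times and $\Lambda,\Lambda'$ for the compensators with $\theta=1/2$. By Theorem~\ref{thm:main} and \eqref{eq:monotone}, $W_p(D(f),\Lambda)$ and $W_p(D(f'),\Lambda')$ stay bounded as $p\downarrow\alpha$. So it suffices to prove \eqref{eq:residue} for $W_p(\Lambda,\Lambda')$. In this proof, describe a bar by its midpoint $a$ and its length $\ell$. The distance between two bars is then $\abs{a-a'}+\frac12\abs{\ell-\ell'}$.

For the upper bound, put, for $a\in\R$ and $t>0$,
\[
 \ell(a,t)=\Bigl(\frac{\kappa L(a)}{t+\kappa L(a)}\Bigr)^{1/\alpha},\qquad\ell_0(a,t)=\Bigl(\frac{\kappa L(a)}{t+1}\Bigr)^{1/\alpha},
\]
and define $\ell',\ell_0'$ from $L'$ in the same way. Off $\Delta$, the image of $da\,dt$ under $(a,t)\mapsto(a,\ell(a,t))$ is $\Lambda$. Hence $2W_p(\Lambda,\Lambda')\le\norm{\ell-\ell'}_p$. For fixed $a$, we have $\ell-\ell_0=O((1+t)^{-1-1/\alpha})$, so $(p-\alpha)\int\abs{\ell-\ell_0}^p\,dt\to0$. For $p\le2\alpha$, this quantity is at most
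\[
 (p-\alpha)\int(\ell^p+\ell_0^p)\,dt=\alpha\kappa L+\alpha(\kappa L)^{p/\alpha}\le C(L+L^2).
\]
By dominated convergence, $(p-\alpha)\norm{\ell-\ell_0}_p^p\to0$, and likewise for $\ell'-\ell_0'$. Finally,
\[
 (p-\alpha)\norm{\ell_0-\ell_0'}_p^p=\alpha\kappa^{p/\alpha}\int\abs{L^{1/\alpha}-L'^{1/\alpha}}^p.
\]
This gives the upper bound in \eqref{eq:residue}.

For the lower bound, take finitely many Lipschitz functions $\chi_i:\R\to[0,1]$ with disjoint supports, and let $\Phi_i(a,\ell)=\chi_i(a)\min\{\ell,t\}$. For all $p\ge1$ and any two bars $x=(a,\ell)$ and $x'=(a',\ell')$,
\[
 \Bigl(\sum_i\abs{\Phi_i(x)-\Phi_i(x')}^p\Bigr)^{1/p}\le\abs{\ell-\ell'}+2t\max_i\Lip\chi_i\,\abs{a-a'}.
\]
Fix $t>0$ so small that the right side is at most $2\norm{x-x'}_\infty$. The $\Phi_i$ vanish on $\Delta$. Integrating against a coupling and applying Minkowski's inequality for each $i$, we obtain
\[
 2^pW_p(\Lambda,\Lambda')^p\ge\sum_i\abs[\big]{\norm{\Phi_i}_{L^p(\Lambda)}-\norm{\Phi_i}_{L^p(\Lambda')}}^p.
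\]
As $p\downarrow\alpha$, we have $(p-\alpha)\norm{\Phi_i}^p_{L^p(\Lambda)}\to\alpha\kappa\int\chi_i^\alpha L$. So the lower limit in \eqref{eq:residue} is at least
\[
 \frac{\alpha\kappa}{2^\alpha}\sum_i\abs[\Big]{\Bigl(\int\chi_i^\alpha L\Bigr)^{1/\alpha}-\Bigl(\int\chi_i^\alpha L'\Bigr)^{1/\alpha}}^\alpha.
\]
Let the $\chi_i$ tend to the indicators of the dyadic intervals of one length that cover the supports of $L$ and $L'$. Then let that length tend to zero. Lebesgue's differentiation theorem and Fatou's lemma complete the proof of \eqref{eq:residue}.

Now let $p_*<p\le\alpha$. If $\omega_f=\omega_{f'}$, then $\Lambda=\Lambda'$, and the diagrams are at finite distance by Theorem~\ref{thm:main}. Conversely, if they are at finite distance, then \eqref{eq:monotone} shows that the limit in \eqref{eq:residue} is zero, so $L=L'$ almost everywhere.
\end{proof}

\end{document}
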